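# Exact Recovery of Summaries by Convex Facility Location: Sharp Conditions Beyond the Cluster Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the sparse convex relaxation of uncapacitated facility location returns a prescribed set of representatives. Xu and Elhamifar gave three sufficient conditions. One of them requires the regularization parameter $\lambda$ to be at least the size of each cluster times its *maximum* radius. For Euclidean distances in any dimension, we show that the *mean* radius suffices, with the same constant one and under a weaker inter-cluster condition. The constant is optimal, and for general metrics the optimal constant is two. We then give conditions, again with optimal constants, for clusters that touch one another. Finally, we replace the mean by a weak $\ell_1$ norm. Under a local medoid condition, both ends of the resulting range of $\lambda$ are within constant factors of the range for the NP-hard problem, on every dataset of bounded dimension.

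## 1 Introduction

Subset selection describes a dataset by a few of its own points. A common criterion is facility location, which charges $\lambda$ for each representative and charges each point its distance to the nearest representative. The problem is NP-hard and is often solved through a sparse convex relaxation [2, 3]. In supervised subset selection [1], one learns an embedding in which this relaxation outputs a given summary. The training loss comes from a recovery theorem, so every unnecessary hypothesis of the theorem becomes an unnecessary demand on the embedding.

**Exact Recovery.** Xu and Elhamifar [1] prove recovery under a medoid, an inter-cluster and an intra-cluster condition. Essentially the same inequalities occur in the work of Nellore and Ward [4] on $k$-medoids. For a cluster with $n$ points and radius $r$, they force $\lambda\ge nr$. A single outlier can therefore raise the required $\lambda$ by a factor of $n$. Nellore and Ward observed that the relaxation tolerates extreme outliers in simulations, which their guarantees did not explain.

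Linear programming duality characterizes recovery through the existence of a dual vector [4, 6], but this leaves one unknown per data point. The explicit guarantees use one of two choices of this vector. The first spreads $\lambda$ evenly over each cluster [1, 4]. The second is constant on each cluster [5, 6], which forces $\lambda$ to be at least $nr$ minus the encoding cost of the cluster.

**Recovery Beyond the Cluster Radius.** We construct two other dual vectors and obtain three theorems.

- Theorem 1 strictly extends the theorem of [1]. For Euclidean distances it replaces $nr$ by the encoding cost of the cluster, and its pointwise margin does not depend on $\lambda$. Neither of the earlier dual vectors can prove it (Example 1).
- Theorem 2 allows points of different clusters to be arbitrarily close.
- Theorem 3 identifies the quantity that governs the smallest usable $\lambda$, up to a constant factor in bounded dimension.

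**Remark 1** *Some of our hypotheses have precedents. Comparing the cost of deleting a center with the total cost is due to Ostrovsky et al. [8] and Awasthi, Blum and Sheffet [9], who obtained approximation algorithms. Margins between points and centers were introduced by Kumar and Kannan [10], and Li et al. [11] used them to prove exactness of the semidefinite relaxation of $k$-means. Balls of twice the mean radius are familiar from filtering [12].*

**Remark 2** *Our results are deterministic and assume no symmetry of the clusters. They do not subsume the results of [4, 6] on closely spaced random balls, which exploit rotational symmetry.*

**Paper Organization.** Section 2 recalls the two optimization problems, and Section 3 states our results. Section 4 gives the examples that establish sharpness, and Section 5 concludes. The proofs of the theorems are in the supplementary materials.

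## 2 Background on Subset Selection

**Facility Location.** Consider $N$ distinct points of a metric space, with distances $d_{uj}$. For $\lambda>0$, the uncapacitated facility location problem is

$$\min_{\emptyset\ne\mathcal S\subseteq\{1,\dots,N\}}\ \lambda|\mathcal S|+\sum_{j=1}^N\min_{u\in\mathcal S}d_{uj}.\tag{1}$$

**Sparse Convex Relaxation.** Let $z_{uj}$ be the fraction of point $j$ that is assigned to $u$. As in [1], we use the relaxation with the $\ell_\infty$ norm,

$$\min_{z}\ \lambda\sum_{u=1}^N\max_j z_{uj}+\sum_{u,j=1}^N d_{uj}z_{uj}\quad\text{s.t.}\quad z_{uj}\ge0,\ \ \sum_{u=1}^N z_{uj}=1,\ \ \forall u,j.\tag{2}$$

Restricting (2) to binary $z$ gives (1).

## 3 Recovery of Ground-Truth Representatives

In this section, we state the recovery conditions and derive a loss function from them. We treat one dataset. With several datasets, the conditions are imposed on each.

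### 3.1 Problem Setting

Let $\mathcal R$ be the set of ground-truth representatives. Assign each point $j$ to a nearest representative $M(j)$, and put $d_j=d_{M(j),j}$. Let $z^*$ be the binary matrix of this assignment. We say that (2) is *exact* if $z^*$ is a solution, and that it *recovers* $\mathcal R$ if $z^*$ is the only solution.

For $i\in\mathcal R$, let $\mathcal G_i=\{j: M(j)=i\}$ and $n_i=|\mathcal G_i|$. For $u,j\in\mathcal G_i$, define

$$E_u=\sum_{j'\in\mathcal G_i}d_{uj'},\qquad \mu_i=\frac{E_i}{n_i},\qquad r_i=\max_{j'\in\mathcal G_i}d_{j'},\qquad g_j=\min_{v\notin\mathcal G_i}d_{vj}-d_j .$$

Thus $E_i$, $\mu_i$ and $r_i$ are the encoding cost, the mean radius and the maximum radius of the cluster. A minimum over the empty set is $+\infty$. The *medoid condition* is

$$E_i\le E_u,\qquad\forall i\in\mathcal R,\ \forall u\in\mathcal G_i\setminus\{i\}.\tag{3}$$

For a metric, the intra-cluster condition of [1] is equivalent to $r_i\le\lambda/n_i$. Hence the hypotheses of [1, Theorem 1] are (3) and

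$$n_ir_i\ \le\ \lambda\ <\ n_i\min_{j\in\mathcal G_i}g_j,\qquad\forall i\in\mathcal R.\tag{4}$$

A metric is *Ptolemaic* if $d_{uj}d_{ab}\le d_{ua}d_{jb}+d_{ub}d_{ja}$ for all points $u,j,a,b$. It has *negative type* if $d_{uj}=\|x_u-x_j\|_2^2$ for some vectors $x_j$. The Euclidean distance, which is used in [1], has both properties, and the $\ell_1$ distance has negative type [13, 14].

We say that the conditions of a theorem *hold strictly* if the inequalities in its numbered conditions are strict and every point has a unique nearest representative.

### 3.2 Proposed Recovery Conditions

**Theorem 1** *Let $\rho_i=\min\{r_i,2\mu_i\}$. The relaxation (2) is exact if the following conditions hold:*

1. *the medoid condition (3);*
2. *$\forall i\in\mathcal R$, we have $g_j\ge\rho_i$ for all $j\in\mathcal G_i$, and $\lambda\le\sum_{j\in\mathcal G_i}g_j$;*
3. *$\forall i\in\mathcal R$, we have $\lambda\ge E_i$ if the metric is Ptolemaic or has negative type, and $\lambda\ge n_i\rho_i$ otherwise.*

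*If the conditions hold strictly, then (2) recovers $\mathcal R$.*

Since $E_i\le n_i\rho_i\le n_ir_i$, the hypothesis (4) implies conditions 2 and 3. In the Euclidean case, the maximum radius and the minimum gap in (4) have both become averages. Section 4 shows that none of the bounds in conditions 2 and 3 can be relaxed by any constant factor. Strictness in (3) is needed for uniqueness, here as in [1], because tied medoids can be exchanged.

**Touching Clusters.** Theorem 1 still keeps each point away from all points of the other clusters. To remove this requirement, let $E=\sum_j d_j$ be the total encoding cost. For $l\in\mathcal R\setminus\{M(j)\}$, define

$$\gamma_{lj}=d_{lj}-d_j,\qquad \gamma_j=\min_{l\in\mathcal R\setminus\{M(j)\}}\gamma_{lj},\qquad \Gamma_i=\sum_{j\in\mathcal G_i}\gamma_j .$$

Here $\Gamma_i$ is the increase in encoding cost when $i$ is deleted. We also define a truncated encoding cost and a set of nearby candidates,

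$$T(u)=\sum_{j=1}^N\min\{d_{uj},\ d_j+\gamma_j/2\},\qquad \mathcal B_i(x)=\{u\in\mathcal G_i\setminus\{i\}:\ n_id_{ui}\le x\}.$$

**Theorem 2** *For any metric, the relaxation (2) is exact if the following conditions hold:*

1. *$\forall i\in\mathcal R$, we have $E+E_i\le\lambda\le\Gamma_i/2$;*
2. *at least one of the following is true:*
   - *(a) $T(i)\le T(u)$ for all $i\in\mathcal R$ and $u\in\mathcal B_i(E+E_i)$;*
   - *(b) (3) holds, and $\gamma_{lj}\ge4\max\{\mu_l,\mu_{M(j)}\}$ for all $j$ and all $l\in\mathcal R\setminus\{M(j)\}$.*

*If the conditions hold strictly, then (2) recovers $\mathcal R$.*

Alternative (a) imposes no margin on individual points. Alternative (b) imposes one only between points and representatives. Both ends of the range of $\lambda$ and the constant 4 are optimal in the worst case.

**A Range That Is Nearly Necessary.** On a particular dataset, the encoding cost can still overestimate the smallest usable $\lambda$. We replace it by

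$$Q_i=\max_{s>0}\ s\cdot\big|\{j:\ d_j\ge s,\ \ d_{ij}\le7d_j\}\big|.$$

This is the weak $\ell_1$ norm of the costs $d_j$, taken over $\mathcal G_i$ and the other points for which $i$ is competitive. In particular, $Q_i\le E$.

Let $K$ be the least integer such that, for every $r>0$, every ball of radius $r$ in the dataset splits into at most $K$ sets of diameter at most $r/28$. In $\mathbb R^m$, the usual volume bound gives $K\le113^m$.

**Theorem 3** *(i) For any metric, the relaxation (2) is exact if the following conditions hold:*

1. *$\forall i\in\mathcal R$, we have $16Q_i\le\lambda\le\Gamma_i/4$;*
2. *at least one of the following is true:*
   - *(a) $T(i)\le T(u)$ for all $i\in\mathcal R$ and $u\in\mathcal B_i(16Q_i)$;*
   - *(b) (3) holds, and $\gamma_{lj}\ge32\max\{Q_l/n_l,\ Q_{M(j)}/n_{M(j)}\}$ for all $j$ and all $l\in\mathcal R\setminus\{M(j)\}$.*

*If the conditions hold strictly, then (2) recovers $\mathcal R$.*

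*(ii) Conversely, if $\mathcal R$ solves (1), then (3) holds and $Q_i/(4K)\le\lambda\le\Gamma_i$ for all $i\in\mathcal R$.*

Condition 2 does not involve $\lambda$. Suppose it holds, and suppose $\mathcal R$ solves the NP-hard problem (1) at two values $\lambda_0$ and $\lambda_1$. Theorem 3 then shows that the relaxation is exact for all

$$64K\lambda_0\ \le\ \lambda\ \le\ \lambda_1/4.\tag{5}$$

The linear dependence on $K$ is optimal (Example 3). We have not optimized the absolute constants in Theorem 3. We also do not claim that condition 2 is necessary, although (3) alone cannot replace it (Example 5).

**Corollary 1** *Under the conditions of Theorem 1, 2 or 3(i), the set $\mathcal R$ solves (1), and $z^*$ solves the $k$-median linear program with $k=|\mathcal R|$. This program minimizes $\sum_{u,j}d_{uj}z_{uj}$ subject to the constraints of (2) and $\sum_u\max_jz_{uj}\le k$.*

Indeed, a better solution of either problem would be better than $z^*$ in (2).

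**Loss Function.** Following the approach of [1], Theorem 1 gives a loss for learning a Euclidean embedding. With $(x)_+=\max\{x,0\}$, let

$$\mathcal L=\sum_{i\in\mathcal R}\Big[\sum_{u\in\mathcal G_i}(E_i-E_u)_++\sum_{j\in\mathcal G_i}(\rho_i-g_j)_++\Big(\lambda-\sum_{j\in\mathcal G_i}g_j\Big)_++(E_i-\lambda)_+\Big].$$

If $\mathcal L=0$, then (2) is exact. Moreover, $\mathcal L$ vanishes whenever the three losses of [1] vanish, and it has one intra-cluster term per cluster instead of $n_i^2$.

## 4 Examples

In this section, we compare our conditions with the earlier ones and prove the sharpness claims.

### 4.1 Setting of the Examples

Throughout, $q$ is a large integer. For readability we use repeated points, and sometimes tied medoids. Both can be removed by an arbitrarily small perturbation, which preserves all strict inequalities.

In Examples 1 and 2, spread the repeated points along the line. Each cluster has odd size, so its median is its unique medoid, and we take it as the representative. In Examples 3–5, add $\varepsilon(1_{u\notin\mathcal R}+1_{j\notin\mathcal R})$ to $d_{uj}$ for $u\ne j$. This gives a metric and raises $E_u-E_i$ by $(n_i-2)\varepsilon$.

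### 4.2 Sharpness Results

**Example 1 (The Euclidean constant).** On the line, place $q$ points at $0$, $q$ points at $1$ and one point at $-s$, where $s\ge1$. Let $\mathcal R$ consist of one point at $0$. Theorem 1 gives recovery for $\lambda>E=q+s$, whereas (4) requires $\lambda\ge Ns$. The ratio of the two bounds tends to $N$ as $s\to\infty$.

Adding a representative at $1$ saves $q$, so $\mathcal R$ is not optimal for $\lambda<q$. Taking $s=\sqrt q$ shows that $\lambda\ge E_i$ cannot be replaced by $\lambda\ge\theta E_i$ for any $\theta<1$.

For this $s$, the earlier dual vectors do not reach the threshold. In the notation of Lemma 1 below, the choice $\alpha_j=d_j+\lambda/N$ needs $q(1+\lambda/N)\le\lambda$, and hence $\lambda>2q-1$. A constant $\alpha$ needs $\lambda\ge Ns-E\sim2q^{3/2}$.

**Example 2 (The inter-cluster condition).** Fix $\theta\in(1/2,1)$. The first cluster has $q+1$ points at $0$, including its representative, and $q$ points at $1$. The second has $2q+1$ points at $-\theta$. Then $g_j=\theta>\theta\rho_i$ for all points. For $q<\lambda<(2q+1)\theta$, all the other conditions of Theorem 1 hold.

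Moving the first representative to $1$ lowers the encoding cost from $q$ to $(q+1)\theta$. So the margin $\rho_i$ is optimal. The bound $\lambda\le\sum_jg_j$ is already tight for two points that are both representatives.

**Example 3 (General metrics).** Take the bipartite graph on $a_1,\dots,a_q$ and $b_1,\dots,b_q$ with an edge $a_sb_t$ whenever $s\ne t$, and use its path metric. Place one point at each $a_s$ and $q$ points at each $b_t$. The encoding cost is $q^2+4q-2$ from any $a_s$ and $2q^2-q+2$ from any $b_t$. So $\mathcal R=\{a_1\}$ satisfies (3), with $E=q^2+4q-2$.

Spread each point at $b_t$ evenly over the $q-1$ neighbors of $b_t$, and spread each $a_t$ evenly over $a_1,\dots,a_q$. In (2), this costs

$$\frac{\lambda q}{q-1}+q^2+2(q-1),$$

which is less than $\lambda+E$ whenever $\lambda<2q(q-1)=(2-o(1))E$. Since $n_i\rho_i\le2E_i$, the bound for general metrics in Theorem 1 is optimal.

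This failure is due to the relaxation. Adding one point to $\mathcal R$ saves at most $4q$, so any set $\mathcal S$ has encoding cost at least $E-4q|\mathcal S|$. Hence $\mathcal R$ solves (1) for all $\lambda\ge9q$. As $K\le2q$, also after the perturbation, the factor $64K$ in (5) cannot be replaced by $o(K)$.

**Example 4 (The range in Theorem 2).** Take a star with $q$ legs of length one. Each leg has $q$ points at its tip, one of which is a representative, and an inner point at distance $2/q$ from the hub. Condition 2(b) holds, because $\gamma_j\ge4/q$ and $\mu_i<1/q$. The range in Theorem 2 is

$$q-1-2/q\le\lambda\le q+2/q.$$

Adding an inner point saves at least $q-6$, so $\mathcal R$ is not optimal for $\lambda<q-6$. A single inner point costs at most $\lambda+q^2+2q+4$ in (1), which is less than $q\lambda$ for $\lambda>q+4$. So neither end of the range can be relaxed by a constant factor.

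**Example 5 (The constant 4).** Fix $\theta\in(0,1)$. Place $q+1$ points at $-1$, $q$ points at each of $0$, $99$ and $100$, and one point at $50-\theta$. Take representatives at $0$ and $100$. They satisfy (3), and $E=2q+51-\theta$. The value $\lambda=40q$ lies in the ranges of both Theorem 2 and Theorem 3.

The smallest margin $\gamma_j$ is $2\theta$, while $4\max_i\mu_i\to2$. Representatives at $-1$ and $99$ have the smaller encoding cost $2q+49+\theta$. Letting $\theta\to1$ shows that the constant 4 is optimal.

**Example 6 (The three thresholds).** Take the points $0,\pm1,\pm\frac12,\dots,\pm\frac1q$, with $\mathcal R=\{0\}$. Condition (4) needs $\lambda\ge N$, and Theorem 1 needs $\lambda\ge E\sim2\ln N$. Since $Q_0=2$, Theorem 3 needs only $\lambda\ge32$. The set $\mathcal R$ is not optimal for $\lambda<1$.

## 5 Conclusions

Exact recovery by convex facility location does not require control of the farthest point of each cluster. For Euclidean embeddings the encoding cost suffices, with optimal constant one. Under a local medoid condition, a weak $\ell_1$ norm determines the smallest usable $\lambda$ up to a factor depending only on the dimension. The new conditions give a loss that accepts more embeddings than that of [1]. We have not tested its effect on training.

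## References

[1] C. Xu and E. Elhamifar. Deep supervised summarization: Algorithm and application to learning instructions. *NeurIPS*, 2019.

[2] E. Elhamifar, G. Sapiro and R. Vidal. Finding exemplars from pairwise dissimilarities via simultaneous sparse recovery. *NIPS*, 2012.

[3] E. Elhamifar, G. Sapiro and S. S. Sastry. Dissimilarity-based sparse subset selection. *IEEE TPAMI*, 2016. arXiv:1407.6810.

[4] A. Nellore and R. Ward. Recovery guarantees for exemplar-based clustering. *Information and Computation*, 2015. arXiv:1309.3256.

[5] P. Awasthi, A. S. Bandeira, M. Charikar, R. Krishnaswamy, S. Villar and R. Ward. Relax, no need to round: Integrality of clustering formulations. *ITCS*, 2015. arXiv:1408.4045.

[6] A. Del Pia and M. Ma. $k$-median: Exact recovery in the extended stochastic ball model. *Mathematical Programming*, 2023. arXiv:2109.02547.

[7] D. Erlenkotter. A dual-based procedure for uncapacitated facility location. *Operations Research*, 1978.

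[8] R. Ostrovsky, Y. Rabani, L. J. Schulman and C. Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. *FOCS*, 2006.

[9] P. Awasthi, A. Blum and O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. *FOCS*, 2010.

[10] A. Kumar and R. Kannan. Clustering with spectral norm and the $k$-means algorithm. *FOCS*, 2010.

[11] X. Li, Y. Li, S. Ling, T. Strohmer and K. Wei. When do birds of a feather flock together? $k$-means, proximity, and conic programming. *Mathematical Programming*, 2020. arXiv:1710.06008.

[12] J.-H. Lin and J. S. Vitter. Approximation algorithms for geometric median problems. *Information Processing Letters*, 1992.

[13] I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 1938.

[14] M. S. Klamkin and A. Meir. Ptolemy's inequality, chordal metric, multiplicative metric. *Pacific Journal of Mathematics*, 1982.

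---

# Supplementary Materials

## 1 Proof of Theoretical Results

We begin with the standard dual certificate [7, 4, 6]. We include its proof for completeness.

**Lemma 1** *Let $\alpha\in\mathbb R^N$ satisfy $\alpha_j\ge d_j$ for all $j$, and $\sum_{j\in\mathcal G_i}(\alpha_j-d_j)=\lambda$ for all $i\in\mathcal R$. Put*

$$S(u)=\lambda-\sum_{j=1}^N(\alpha_j-d_{uj})_+ .$$

*If $S(u)\ge0$ for all $u$, then (2) is exact. If, in addition, $S(u)>0$ for all $u\notin\mathcal R$, and $\alpha_j<d_{lj}$ for all $j$ and all $l\in\mathcal R\setminus\{M(j)\}$, then (2) recovers $\mathcal R$.*

*Proof.* The objective value of $z^*$ is $\lambda|\mathcal R|+E=\sum_j\alpha_j$. Let $z$ be feasible, and put $y_u=\max_jz_{uj}$. The objective value of $z$ exceeds $\sum_j\alpha_j$ by

$$\sum_u\Big[\lambda y_u+\sum_j(d_{uj}-\alpha_j)z_{uj}\Big]\ \ge\ \sum_uy_uS(u)+\sum_{u,j}(d_{uj}-\alpha_j)_+z_{uj}\ \ge\ 0 .$$

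Under the additional hypotheses, equality forces $y_u=0$ for $u\notin\mathcal R$ and $z_{lj}=0$ for $l\in\mathcal R\setminus\{M(j)\}$. Hence $z=z^*$. ∎

For $u\in\mathcal G_i$, substituting $\lambda=\sum_{j\in\mathcal G_i}(\alpha_j-d_j)$ gives $S(u)=I(u)-X(u)$, where

$$I(u)=\sum_{j\in\mathcal G_i}\big(\min\{\alpha_j,d_{uj}\}-d_j\big),\qquad X(u)=\sum_{j\notin\mathcal G_i}(\alpha_j-d_{uj})_+ .$$

### 1.1 Proof of Theorem 1

We rescale each row of a cluster's distance matrix so that it sums to $E_i$, and take the largest entry of each column. The next lemma bounds the sum of these entries.

**Lemma 2** *If $d$ is Ptolemaic or has negative type, and $n_i\ge2$, then*

$$\sum_{j\in\mathcal G_i}\ \max_{u\in\mathcal G_i}\frac{d_{uj}}{E_u}\ \le\ 2 .$$

*Proof.* Let $V=\sum_{j\in\mathcal G_i}E_j=\sum_{a,b\in\mathcal G_i}d_{ab}$. It suffices to show that

$$d_{uj}V\le2E_uE_j,\qquad\forall u,j\in\mathcal G_i,\tag{6}$$

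since the $j$-th maximum is then at most $2E_j/V$.

If $d$ is Ptolemaic, summing its defining inequality over $a,b\in\mathcal G_i$ gives (6).

If $d_{uj}=\|x_u-x_j\|^2$, translate the vectors so that their mean over $\mathcal G_i$ is zero. Let $\sigma^2$ be their mean squared norm. Then $E_u=n_i(\sigma^2+\|x_u\|^2)$ and $V=2n_i^2\sigma^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\sigma^2\|x_u-x_j\|^2\le\big(\|x_u\|\sigma+\sigma\|x_j\|\big)^2\le(\|x_u\|^2+\sigma^2)(\sigma^2+\|x_j\|^2).$$

This is the classical bound on the chordal distance. Multiplying by $2n_i^2$ gives (6). ∎

*Proof of Theorem 1.* For $j\in\mathcal G_i$, define

$$h_j=\max_{u\in\mathcal G_i}\frac{E_i}{E_u}\,d_{uj},$$

with $h_j=0$ if the cluster is a singleton. We claim that

$$d_j\le h_j\le d_j+\rho_i.\tag{7}$$

This is trivial for a singleton. Otherwise, taking $u=i$ gives the lower bound. For the upper bound, sum $d_{ui}\le d_{uj}+d_{ij}$ over $j\in\mathcal G_i$ to get $n_id_{ui}\le E_u+E_i\le2E_u$. Since also $E_i\le E_u$ and $d_{ui}\le r_i$,

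$$\frac{E_i}{E_u}d_{uj}\ \le\ d_j+\frac{E_i}{E_u}d_{ui}\ \le\ d_j+\min\{r_i,2\mu_i\}.$$

By (7), we have $\sum_{j\in\mathcal G_i}(h_j-d_j)\le n_i\rho_i$. When Lemma 2 applies, this sum is at most $2E_i-E_i=E_i$. Conditions 2 and 3 therefore give

$$h_j\le d_j+g_j,\qquad \sum_{j\in\mathcal G_i}(h_j-d_j)\ \le\ \lambda\ \le\ \sum_{j\in\mathcal G_i}g_j .$$

So we can choose $\alpha_j\in[h_j,\ d_j+g_j]$ with $\sum_{j\in\mathcal G_i}(\alpha_j-d_j)=\lambda$ for every $i$.

The upper bounds on $\alpha$ give $X(u)=0$ for all $u$. Clearly $I(i)=0$. For $u\in\mathcal G_i\setminus\{i\}$, both $\alpha_j$ and $d_{uj}$ are at least $(E_i/E_u)d_{uj}$. Hence

$$I(u)\ \ge\ \frac{E_i}{E_u}\sum_{j\in\mathcal G_i}d_{uj}-E_i=0.\tag{8}$$

Lemma 1 gives exactness.

If the conditions hold strictly, we can choose $h_j<\alpha_j<d_j+g_j$ for all $j$. Then $\alpha_j<d_{lj}$ for $l\in\mathcal R\setminus\{M(j)\}$. For $u\ne i$, the term $j=i$ makes (8) strict, because $\alpha_i>h_i$, $E_i<E_u$ and $d_{ui}>0$. Lemma 1 gives recovery. ∎

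### 1.2 The Certificate for Touching Clusters

Assume that $\lambda\le\Gamma_i/2$ for all $i\in\mathcal R$. Let $\tau_i$ be the smallest number with $\sum_{j\in\mathcal G_i}\min\{\gamma_j/2,\tau_i\}=\lambda$. For $j\in\mathcal G_i$, set

$$\beta_j=d_j+\gamma_j/2,\qquad \alpha_j=\min\{\beta_j,\ d_j+\tau_i\}.$$

This is a dual ascent in the spirit of [7], in which each coordinate is capped halfway to the second nearest representative. The vector $\alpha$ has the normalization required by Lemma 1. For $l\in\mathcal R\setminus\{M(j)\}$ we have $\alpha_j\le\beta_j\le d_{lj}$, and the last inequality is strict if $\gamma_j>0$. In particular, $S(i)=0$ for $i\in\mathcal R$. It remains to bound $S(u)$ for $u\notin\mathcal R$.

Let $\Delta_i$ be the distance from $i$ to the nearest other representative. For $j\in\mathcal G_i$, the triangle inequality gives $\gamma_j\le\Delta_i\le2\beta_j$. Therefore

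$$\lambda/n_i\le\tau_i\le\Delta_i/2,\qquad \alpha_j\ge\tau_i\quad\forall j\in\mathcal G_i.\tag{9}$$

From now on, fix $i\in\mathcal R$ and $u\in\mathcal G_i\setminus\{i\}$. Write $D=d_{ui}$ and $s=\min\{D,\tau_i\}$.

**Lemma 3** *The following statements hold.*

1. *For $j\in\mathcal G_i$, the $j$-th term of $I(u)$ is at least $s-2d_j$.*
2. *For $j\notin\mathcal G_i$, we have $\alpha_j-d_{uj}\le\beta_j-d_{uj}\le\min\{D-\gamma_{ij}/2,\ d_j\}$.*
3. *If $D\le\tau_i$, then $S(u)\ge T(u)-T(i)$.*
4. *If $\gamma_j\ge2D$ for all $j\in\mathcal G_i$ and $\gamma_{ij}\ge2D$ for all $j\notin\mathcal G_i$, then $T(u)-T(i)=E_u-E_i$.*

*Proof.* Part 1 follows from $\alpha_j\ge\tau_i$ and $d_{uj}\ge D-d_j$.

For part 2, we have $\beta_j\le d_j+\gamma_{ij}/2$. The first bound follows from $d_{uj}\ge d_{ij}-D=d_j+\gamma_{ij}-D$. Since $i$ is a nearest representative of $u$, we also have $D\le d_{u,M(j)}\le d_{uj}+d_j$. Hence $d_{ij}\le D+d_{uj}\le2d_{uj}+d_j$, that is, $d_{uj}\ge\gamma_{ij}/2$. This gives the second bound.

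For parts 3 and 4, observe that $T(i)=E_i+\sum_{j\notin\mathcal G_i}\beta_j$. Thus

$$T(u)-T(i)=\sum_{j\in\mathcal G_i}\big(\min\{\beta_j,d_{uj}\}-d_j\big)-\sum_{j\notin\mathcal G_i}(\beta_j-d_{uj})_+.\tag{10}$$

If $D\le\tau_i$, then $d_{uj}\le d_j+\tau_i$ for $j\in\mathcal G_i$, so the first sum equals $I(u)$. The second sum is at least $X(u)$. This proves part 3.

Under the hypothesis of part 4, we have $d_{uj}\le d_j+D\le\beta_j$ for $j\in\mathcal G_i$. So the first sum in (10) is $E_u-E_i$. The second sum vanishes by part 2. ∎

### 1.3 Proof of Theorem 2

Parts 1 and 2 of Lemma 3 give

$$I(u)\ge n_is-2E_i,\qquad X(u)\le E-E_i.\tag{11}$$

Suppose that $n_iD>E+E_i$. Since also $n_i\tau_i\ge\lambda\ge E+E_i$, we get $S(u)\ge n_is-(E+E_i)\ge0$.

Otherwise $u\in\mathcal B_i(E+E_i)$, and $D\le\tau_i$ by (9). Under (a), part 3 of Lemma 3 gives $S(u)\ge0$. Under (b), if $D\le2\mu_i$, parts 3 and 4 give $S(u)\ge E_u-E_i\ge0$.

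The remaining case is (b) with $2\mu_i<D\le\tau_i$. Put $x=D-2\mu_i>0$ and $w=\tau_i-D\ge0$. By (11), $I(u)\ge n_ix$. For $j\notin\mathcal G_i$, we have $\gamma_{ij}\ge4\mu_i$ by hypothesis. The triangle inequality and (9) also give $\gamma_{ij}\ge\Delta_i-2d_j\ge2\tau_i-2d_j$. So part 2 of Lemma 3 yields

$$\alpha_j-d_{uj}\ \le\ \min\{x,\ d_j-w\}\ \le\ \frac{w\cdot x+x\cdot(d_j-w)}{w+x}\ =\ \frac{x\,d_j}{\tau_i-2\mu_i}.$$

The right side is nonnegative, and $n_i(\tau_i-2\mu_i)\ge\lambda-2E_i\ge E-E_i$. Summing over $j\notin\mathcal G_i$ gives

$$X(u)\ \le\ \frac{x\,(E-E_i)}{\tau_i-2\mu_i}\ \le\ n_ix\ \le\ I(u).$$

Thus $S(u)\ge0$ in every case. If the conditions hold strictly, each case gives $S(u)>0$. Lemma 1 completes the proof. ∎

### 1.4 Proof of Theorem 3

*Part (i).* We use the certificate of Section 1.2. For $l\in\mathcal R$ and $j\in\mathcal G_l$, the bound $\gamma_j\le\Delta_l$ gives $\min\{\gamma_j/2,\Delta_l/4\}\ge\gamma_j/4$. Hence $\lambda\le\Gamma_l/4$ implies $\tau_l\le\Delta_l/4$.

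We first bound $X(u)$. Suppose that $j\in\mathcal G_l$ with $l\ne i$, and that $\alpha_j>d_{uj}$. Since $D\le d_{ul}$, we have $\Delta_l\le d_{ul}+D\le2d_{ul}$, and so $\tau_l\le d_{ul}/2$. Therefore

$$d_{uj}<d_j+d_{ul}/2,\qquad d_{ul}\le d_{uj}+d_j<2d_j+d_{ul}/2 .$$

It follows that $D\le d_{ul}<4d_j$, that $d_{uj}<3d_j$, and that $d_{ij}\le D+d_{uj}<7d_j$. By the definition of $Q_i$, there are at most $4Q_i/D$ such points $j$. Each contributes at most $D$ to $X(u)$, by part 2 of Lemma 3. Hence $X(u)\le4Q_i$.

We next bound $I(u)$. Every $j\in\mathcal G_i$ satisfies $d_{ij}\le7d_j$. So at least $n_i-4Q_i/s$ points of $\mathcal G_i$ have $d_j<s/4$, and each of them contributes at least $s/2$, by part 1 of Lemma 3.

Every term of $I(u)$ is at least $-D$. A term can be negative only if $d_j>d_{uj}\ge D-d_j$, which requires $d_j>D/2$. There are at most $2Q_i/D$ such points. Hence $I(u)\ge n_is/2-2Q_i-2Q_i$, and

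$$S(u)\ \ge\ \tfrac12\,(n_is-16Q_i).$$

If $n_iD>16Q_i$, this is nonnegative, because $n_i\tau_i\ge\lambda\ge16Q_i$. Otherwise $u\in\mathcal B_i(16Q_i)$ and $D\le\tau_i$. Under (a), part 3 of Lemma 3 gives $S(u)\ge0$. Under (b), we have $2D\le32Q_i/n_i$, so parts 3 and 4 give $S(u)\ge E_u-E_i\ge0$.

If the conditions hold strictly, each case gives $S(u)>0$. Lemma 1 proves (i).

*Part (ii).* Let $\mathcal R$ solve (1). Replacing $i$ by $u\in\mathcal G_i$ cannot lower the objective, which gives (3). Deleting $i$ cannot lower it either, which gives $\lambda\le\Gamma_i$.

The lower bound on $\lambda$ follows from a packing argument. For $t>0$, consider the points $j$ with $t\le d_j<2t$ and $d_{ij}\le7d_j$. They lie in the ball of radius $14t$ around $i$, so they split into at most $K$ sets of diameter at most $t/2$. Adding one member of such a set to $\mathcal R$ saves at least $t/2$ for each of its members. By optimality, each set therefore has at most $2\lambda/t$ points.

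For any $t_0>0$, summing over $t=t_0,2t_0,4t_0,\dots$ gives

$$\big|\{j:\ d_j\ge t_0,\ d_{ij}\le7d_j\}\big|\ \le\ \frac{4K\lambda}{t_0}.$$

Hence $Q_i\le4K\lambda$. ∎
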